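# A Sharp Oracle Bound for Preconditioning Inequality Constraints in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** With linear equality constraints, one linear solve removes the ill conditioning that a penalty $r$ causes in an augmented Lagrangian. We show that this fails for linear inequalities when the dimension is large and the constraint matrix is reached only through products and linear solves. The cost is a quadratic with identity Hessian, and the constraint matrix has norm at most one. An algorithm may be randomized. In each round, it may solve exactly any nonsingular linear system containing up to $s$ products with the matrix and $s$ with its transpose. For large $r$, and in a dimension polynomial in $r$, $s$, and $1/\epsilon$, reducing the error by a factor $\epsilon\le1/4$ takes order $\sqrt r\log(1/\epsilon)$ rounds. The accelerated gradient method attains this order with no preconditioner. In the same model, we obtain a polynomial lower bound for solving linear inequalities.

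**Key Words.** Augmented Lagrangians, inequality constraints, preconditioning, oracle complexity, randomized algorithms, linear programming.

## 1. Introduction

The worst-case cost of a large penalty is determined for high-dimensional problems with linear inequality constraints. Our starting point is Ref. 1, where Hager minimizes an augmented Lagrangian using a preconditioner of the form $(I+rA_+^TA_+)^{-1}$, with $A_+$ formed from the active constraint gradients. For a fixed set of constraints, he proves that the preconditioned Hessian stays well conditioned as $r$ grows. With inequalities, the active set changes as the iterations proceed. He reports slow convergence when it oscillates, and he introduces a device to prevent the oscillation. This leaves a basic question. Can some choice of active sets, weights, and preconditioners remove the penalty from the convergence rate?

In high dimension, the answer is no. For algorithms that reach the constraint matrix through products and linear solves, preconditioning improves the worst case of the accelerated gradient method (Refs. 2 and 3) by at most a constant factor. The algorithm may use random choices, unlimited memory, and unlimited side computation. Its systems may be indefinite, nonsymmetric, or arbitrarily ill conditioned, and they are solved exactly. It may also combine polynomially many solves in one round. Some restriction on the dimension is unavoidable, since interior point methods (Refs. 4 and 5) need only about $\sqrt m$ solves per digit of accuracy for $m$ inequalities.

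The closest earlier results are lower bounds for matrix–vector products. Deterministic algorithms are treated by Nemirovsky (Ref. 6) and by Ouyang and Xu (Ref. 7). Randomized algorithms are treated by Simchowitz, El Alaoui, and Recht (Ref. 8) for eigenvectors, and by Dereziński, Epperly, and Meyer (Ref. 9) and Shamir (Ref. 10) for linear equations. In our model, the problem of Refs. 9 and 10 takes one round.

Lower bounds are also known for second-order oracles (Ref. 11) and for parallel local oracles (Refs. 12 and 13). A local oracle reveals nothing about an inactive constraint, whereas an interior point or splitting method puts every constraint into its linear system. Finally, Refs. 14 and 15 give lower bounds for particular classes of interior point methods, and Vladu (Ref. 16) improves the square-root iteration bound for M-matrices. None of the lower bounds just cited allows arbitrary linear solves.

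Our hard problem is a chain, as in classical first-order lower bounds. It is hidden in a Gaussian matrix and analyzed through likelihood ratios, as the planted vectors are in Ref. 8. Three further arguments are needed. First, we show that exact solves alter the usual likelihood ratio by a controlled factor, whatever their conditioning. Second, we join consecutive links of the chain through a random sign pattern and its absolute value. These are uncorrelated, so that inequalities transmit a signal along the chain while linear systems do not. Third, a scaling argument shows that the sparsity of the links cannot be exploited. This keeps the dimension polynomial.

Section 2 defines the model and states the results. Section 3 studies exact solves with a Gaussian matrix. Section 4 constructs the chain and proves that a round uncovers at most three links. Section 5 derives the lower bounds.

## 2. Preconditioned Algorithms

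Consider the quadratic program

$$\text{minimize } f(x)=\tfrac12|x|^2+a^Tx,\quad\text{subject to } Ax\le b,\ x\in R^n,$$

where $A$ is $m\times n$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\Pi_U$ for the orthogonal projection onto $U$. Rockafellar's augmented Lagrangian (Ref. 17), which is the one used in Ref. 1, equals

$$f(x)+r|(Ax-b+\lambda/2r)_+|^2-|\lambda|^2/4r .$$

The multiplier $\lambda$ only shifts $b$. Hence, the minimization step of a multiplier method has the form

$$\text{minimize } F(x)=\tfrac12|x|^2+a^Tx+r|(Ax-b)_+|^2,\qquad\|A\|\le1. \tag{1}$$

Let $x_r$ be the minimizer. Taking the origin as the starting point, we seek $\hat x$ with

$$|\hat x-x_r|\le\epsilon|x_r|. \tag{2}$$

An algorithm knows all the data except $A$. In a *round of width $s$*, it chooses $M_1$, $M_2$, $\varphi$ and submits the square linear system

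$$M_1z+M_2\,(Ax_1,\dots,Ax_s,A^Ty_1,\dots,A^Ty_s)=\varphi. \tag{3}$$

The unknown $z$ consists of $x_1,\dots,x_s\in R^n$, $y_1,\dots,y_s\in R^m$, and any number of auxiliary variables. If (3) is nonsingular, the algorithm receives $z$ and the $2s$ products. Otherwise, it is told that the system is singular. The systems and the output may be arbitrary Borel functions of the known data, the earlier answers, and a random seed.

For example, the equations $Cx+A^Ty=\varphi$ and $y=DAx$ give

$$x=(C+A^TDA)^{-1}\varphi$$

in one round of width 1, for any $C$ and $D$ for which the inverse exists. This covers the preconditioners of Ref. 1, as well as semismooth Newton, interior point, and alternating direction steps. Products with $A$ and $A^T$ have width 1, and so do projections and least-squares multiplier estimates for a linearly independent set of rows. A wider round can return an entire preconditioned Krylov basis. If the positive part in (1) is deleted, as it is for equality constraints, one round of width 1 gives $x_r$.

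**Proposition 2.1.** A point satisfying (2) can be computed in at most $8\sqrt{1+2r}\,\lceil\log_2(1/\epsilon)\rceil$ rounds, each a single product with $A$ or $A^T$.

**Proof.** The function $F$ is strongly convex with modulus 1, and $\nabla F$ has Lipschitz constant $L=1+2r$. The accelerated gradient method satisfies $F(x_k)-F(x_r)\le2L|x_0-x_r|^2/(k+1)^2$ (Ref. 3). Thus, $\lfloor4\sqrt L\rfloor$ steps halve the distance to $x_r$, after which we restart. Each gradient takes two rounds. □

Our main result is the matching lower bound.

**Theorem 2.1.** There are positive absolute constants $c_0$, $C_0$, $r_0$ with the following property. Let $r\ge r_0$, $0<\epsilon\le1/4$, $s\ge1$, and $n\ge(rs/\epsilon)^{C_0}$. Then there is a distribution of problems (1), with $m=2n$, on which every randomized algorithm using at most

$$c_0\sqrt r\,\log(1/\epsilon)$$

rounds of width at most $s$ achieves (2) with probability at most $1/100$.

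**Theorem 2.2.** There is an absolute constant $c_1>0$ with the following property. For every sufficiently large $n$, there is a distribution of feasible systems $Ax\le b$, with $m=3n+1$, on which every randomized algorithm using at most $n^{c_1}$ rounds of width at most $n^{c_1}$ finds a feasible point with probability at most $1/100$.

The distributions do not depend on the algorithm. We may therefore fix the seed and consider deterministic algorithms from now on. No attempt is made to optimize $C_0$ or $c_1$. The letter $c$ denotes a constant that may change from one occurrence to the next.

## 3. Exact Solves

In this section, an algorithm performs $t$ rounds of width at most $s$ on an $n\times n$ matrix $B$, where $n\ge2$. The list of answers is the *transcript*. Let $X$ and $Y$ be the spans of all the vectors $x_i$ and $y_i$ returned. For any matrix $H$, put

$$H^\perp=(I-\Pi_Y)H(I-\Pi_X),\qquad H^\parallel=H-H^\perp .$$

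Thus, $H^\perp$ is the projection of $H$ onto $\mathcal V=\{Z:ZX=0,\ Z^TY=0\}$.

Fix a matrix $B^\circ$, and let $G$ have independent standard normal entries. Write $P_H$ and $E_H$ for probability and expectation when $B=B^\circ+H+G$. The transcript determines

$$N=(B-B^\circ)^\parallel,\qquad \ell_H=\exp\big(\langle H,N\rangle-\tfrac12|H^\parallel|^2\big).$$

If the rounds were mere products, $\ell_H$ would be the likelihood ratio of the transcript. A solve introduces a determinant, as in the Kac–Rice formula (Ref. 18).

**Lemma 3.1.** Under $P_0$, conditionally on the transcript, $Z=G^\perp$ has a density on $\mathcal V$ proportional to $e^{-|Z|^2/2}|J(Z)|$. Here, $J$ is a nonzero polynomial, depending on the transcript, whose degree along any direction $H\in\mathcal V$ is at most $2st\operatorname{rank}H$. Almost every $Z\in\mathcal V$ gives the same transcript.

**Proof.** We use induction on $t$, the case $t=0$ being trivial. Condition on the earlier rounds, so that $B$ ranges over an affine space $\mathcal A$ and the next system is fixed. Adjoin the $2s$ products to the unknowns, together with the equations defining them. The system becomes $M(B)z=\varphi$, where

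$$M(B+H)=M(B)+M'(H)$$

and $M'(H)z$ consists of the vectors $Hx_i$, the vectors $H^Ty_i$, and zeros. In particular, $\operatorname{rank}M'(H)\le2s\operatorname{rank}H$.

If $\det M$ vanishes identically on $\mathcal A$, the answer is known in advance. Otherwise, $z(B)$ is a rational map on $\mathcal A$; let $d$ be its generic rank. Its image is a semialgebraic set of dimension $d$, and so is a manifold apart from a subset of lower dimension (Ref. 19). Hence, off the zero set of a nonzero polynomial, $z(\cdot)$ is a submersion into a $d$-dimensional manifold. Each fiber is the affine space of matrices in $\mathcal A$ having the returned products, less its intersection with this zero set. That intersection is null in the affine space.

The derivative of $z(\cdot)$ is $H\mapsto-M(B)^{-1}M'(H)z$. Therefore, $M(B)$ maps the tangent space of the manifold at $z$ onto the range of $H\mapsto M'(H)z$. Both spaces depend on $z$ alone; let $O_1$ and $O_2$ be orthonormal bases for them. The Jacobian of $z(\cdot)$ is then a function of $z$ divided by $|\det(O_2^TM(B)O_1)|$. By the coarea formula, conditioning on $z$ multiplies the density on the fiber by the absolute value of this determinant. The determinant is a polynomial in $B$ of degree at most $\operatorname{rank}M'(H)$ along $H$. □

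**Lemma 3.2.** Suppose that $s$, $t$, and $\operatorname{rank}H$ are at most $K$, and that $|H|\le n^2$. With $D=cK^6\log n$, we have

$$E_0\,\ell_H\le2e^D, \tag{4}$$

and, for every Borel set $\mathcal E$ of matrices,

$$P_H(B-H^\perp\in\mathcal E)\le1/n+e^DE_0[\ell_H;\,B\in\mathcal E]. \tag{5}$$

The matrices $B$ and $B-H^\perp$ almost surely have the same transcript, so (5) applies in particular to events determined by the transcript.

**Proof.** Let $d=2K^3$. Suppose that a real variable $\xi$ has density proportional to $e^{-\xi^2/2}|\pi(\xi)|$, where $\pi\ne0$ is a polynomial of degree at most $d$. We first show that, for $|\alpha|\le n^2$,

$$P\big(|\pi(\xi+\alpha)|<e^{-D}|\pi(\xi)|\big)\le1/n. \tag{6}$$

If $\xi+\alpha$ is at distance at least $\delta$ from every complex root, then $|\pi(\xi)|\le(1+|\alpha|/\delta)^d|\pi(\xi+\alpha)|$. The remaining values of $\xi$ have total length at most $2d\delta$. For the Gaussian measure, hypercontractivity gives $\|\pi\|_4\le3^{d/2}\|\pi\|_2$ (Ref. 20), and Hölder's inequality then gives $\|\pi\|_2\le3^d\|\pi\|_1$. By the Schwarz inequality, the remaining values have probability at most $3^d\sqrt{2d\delta}$. The choice $\delta=9^{-d}/(2dn^2)$ proves (6).

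The density of $P_H$ with respect to $P_0$ is $\ell_H\exp(\langle H^\perp,Z\rangle-\frac12|H^\perp|^2)$. Using Lemma 3.1 and translating $Z$ by $H^\perp$, we obtain

$$P_H(B-H^\perp\in\mathcal E)=E_0[\ell_H\varrho;\,B\in\mathcal E],\qquad\varrho=|J(Z+H^\perp)/J(Z)|. \tag{7}$$

Apply (6) on the lines parallel to $H^\perp$. Conditionally on the transcript, $\varrho\ge e^{-D}$ with $P_0$-probability at least $1/2$. Since $E_0[\ell_H\varrho]=1$, this gives (4).

Under the probability measure $\ell_H\varrho\,dP_0$, the conditional density of $Z$ is proportional to $e^{-|Z|^2/2}|J(Z+H^\perp)|$. By (6), with the opposite shift, this measure gives mass at most $1/n$ to the event $\varrho>e^D$. Now (5) follows from (7). □

The next lemma bounds the projection of a random vector onto the span of linear images of variables uncorrelated with it. The bound must hold for matrices of arbitrary size and conditioning. We obtain it by a rescaling in the spirit of Lewis (Ref. 21).

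**Lemma 3.3.** Let $(e_i,\xi_i)\in R\times R^K$, $i=1,\dots,d$, be independent and centered, with $E\xi_i\xi_i^T=I$ and $Ee_i\xi_i=0$. Suppose that every scalar component has subgaussian norm at most $\sigma$, where $\sigma\ge2$. Let $e\in R^d$ and $\xi\in R^{dK}$ be the stacked vectors. If $S_1,\dots,S_k$ are fixed $d\times dK$ matrices and $\mathcal W=\operatorname{span}\{S_1\xi,\dots,S_k\xi\}$, then

$$P\big(|\Pi_{\mathcal W}e|^2>(\sigma Kk)^c\,\theta\big)\le\exp(-\theta),\qquad\theta\ge1 .$$

**Proof.** Suppose that the pairs $(\alpha_i,\beta_i)$ are independent and centered, with subgaussian norms at most $\sigma$. For any matrix $S$,

$$\|\alpha^TS\beta-E\alpha^TS\beta\|_{L^\theta}\le c\sigma^2\big(\sqrt\theta\,|S|+\theta\|S\|\big). \tag{8}$$

For $\alpha=\beta$, this is the Hanson–Wright inequality (Ref. 22). In general, Bernstein's inequality handles the diagonal terms. The other terms sum to four times the average, over all index sets $I$, of $\sum_{i\in I,j\notin I}S_{ij}\alpha_i\beta_j$. Each such sum is a quadratic form in independent variables, so (8) follows from Minkowski's inequality. Splitting $\xi$ into $K$ vectors, we can apply (8) to forms in $e$ and $\xi$ at the cost of a factor $K^2$.

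Put $\theta'=\theta+\log(3k^2)$ and $\nu=c\sigma^4K^4k^2\theta'$, with $c$ large. For $\delta>0$ and a positive definite matrix $P$, let $\Gamma(P)$ have entries $\delta\,\delta_{ij}+\operatorname{tr}(S_i^TPS_j)$. The function

$$\nu\log\det\Gamma(P)-\log\det P+\operatorname{tr}P$$

attains its minimum, since its first term is bounded below and the rest is coercive. At a minimizer, define $T_i=\sum_j(\Gamma^{-1/2})_{ij}S_j$. Stationarity and the definition of $T_i$ give

$$P^{-1}=I+\nu\sum_iT_iT_i^T,\qquad\big[\operatorname{tr}(T_i^TPT_j)\big]=I-\delta\Gamma^{-1}.$$

Consequently,

$$P\preceq I,\qquad\operatorname{tr}(I-P)\le\nu k,\qquad|P^{1/2}T_i|\le1,\qquad\|P^{1/2}T_i\|^2\le1/\nu .$$

The forms $e^TPT_i\xi$ have mean zero. By (8) and Markov's inequality, with probability at least $1-\exp(-\theta)$, we have for all $i$ and $j$

$$|(I-P)e|^2\le c\sigma^2\nu k,\qquad|e^TPT_i\xi|\le c\sigma^2K^2\sqrt{\theta'},$$

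$$|\xi^TT_i^TPT_j\xi-(I-\delta\Gamma^{-1})_{ij}|\le1/(2k).$$

Write $v=\sum\alpha_iS_i\xi=\sum\tilde\alpha_iT_i\xi$, where $\tilde\alpha=\Gamma^{1/2}\alpha$. The last estimate yields

$$|v|^2\ge v^TPv\ge\tfrac12|\tilde\alpha|^2-\delta|\alpha|^2 .$$

Since $e^Tv=e^T(I-P)v+e^TPv$, the first two estimates now give

$$|e^Tv|^2\le(\sigma Kk)^c\,\theta\,\big(|v|^2+\delta|\alpha|^2\big)\quad\text{for every }\alpha\in R^k .$$

Let $\delta$ tend to zero along a sequence. With probability at least $1-\exp(-\theta)$, this inequality holds for infinitely many terms of the sequence, and hence for $\delta=0$. □

## 4. Hidden Chains

Let $K$ be a large integer, and set

$$\gamma=1/200,\qquad p=K^{-a_1},\qquad\Phi=K^{a_2},\qquad\Phi^{50}\le n\le\Phi^{100}.$$

The constant $a_1\ge1$ is fixed in Section 5. Then $a_2$ is taken large in terms of $a_1$, and $K$ is taken large in terms of both. In this section, $c$ may depend on $a_1$ but not on $a_2$. Thus, each factor $K^c$ below is at most $\Phi^{1/100}$. Since $\log n\le K$, the quantity $D$ of Lemma 3.2 is such a factor.

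Let $\chi_1,\dots,\chi_{K+1}$ and $\chi_1',\dots,\chi_K'$ be vectors in $R^n$. All their components are independent, and equal $1$, $-1$, $0$ with probabilities $p/2$, $p/2$, $1-p$. Componentwise, define

$$u_j=\frac{\chi_j}{\sqrt p},\qquad v_j=\frac{\chi_j^2-p}{\sqrt{p(1-p)}},\qquad v_j'=\frac{\chi_j'^{\,2}-p}{\sqrt{p(1-p)}} .$$

These components have mean 0 and variance 1. Although $u_j$ determines $v_j$, the two are uncorrelated. With independent standard normal vectors $g_j=(g_j',g_j'')\in R^{2n}$, put

$$\sigma_j=\Big(v_j',\ \frac{v_j+u_{j+1}}{\sqrt2}\Big),\qquad\omega_j=(w_j,h_j)=\sigma_j+g_j,\qquad j=1,\dots,K.$$

For $\omega=(w,h)$, let $H(\omega)=\gamma n^{-1/2}hw^T$. Our random matrix is

$$B=G+\sum_{j=1}^KH(\omega_j). \tag{9}$$

A family of vectors $\omega_j$ is *regular* if all the products $w_i^Tw_j$ and $h_i^Th_j$ are within $n^{2/3}$ of $2n\delta_{ij}$. By Bernstein's inequality, our family is regular except with probability $\exp(-n^{1/4})$. Also, $\|G\|\le3\sqrt n$ except with probability $e^{-n/2}$. When both hold, $G$ plus any subset of the terms $H(\omega_j)$ has spectral norm at most $4\sqrt n$.

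**Theorem 4.1.** Suppose that an algorithm knows $\chi_1$ and performs $t\le K$ rounds of width at most $K$ on the matrix (9). With probability at least $1-1/K$,

$$\sum_{j>3t}\big(|\Pi_Xw_j|^2+|\Pi_Yh_j|^2\big)\le\Phi. \tag{10}$$

The proof uses a quadratic approximation to $\log\ell_H$. Given $B^\circ$ and a transcript, define

$$U=(X+N^TY)\times(Y+NX)\subset R^{2n},\qquad k=\dim U\le4K^2 .$$

The two factors of $U$ contain the row space and the range of $N$. Hence, the quadratic form

$$Q(w,h)=\gamma n^{-1/2}h^TNw-\gamma^2\big(|\Pi_Xw|^2+|\Pi_Yh|^2\big)$$

depends only on $\zeta=\Pi_U\omega$. Call the transcript *moderate* if $\|N\|\le8\sqrt n$; this holds when $\|B-B^\circ\|\le4\sqrt n$. For a moderate transcript,

$$|\langle H(\omega),N\rangle|\le|\zeta|^2/50,\qquad|Q(\zeta)|\le|\zeta|^2/40. \tag{11}$$

Now let $H=\sum H(\omega_j)$ for a regular family of at most $K$ vectors, and let $\zeta_j=\Pi_U\omega_j$. Then

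$$\Big|\log\ell_H-\sum Q(\zeta_j)\Big|\le1\quad\text{if }\sum|\zeta_j|^2\le n^{1/4}. \tag{12}$$

Indeed, $|H^\parallel|^2=|H\Pi_X|^2+|\Pi_YH|^2-|\Pi_YH\Pi_X|^2$. Replacing the Gram matrices by $2nI$ changes the first two terms by at most $Kn^{-1/12}$, and the last term is at most $n^{-1/2}$.

For a moderate transcript and $\alpha\in U$, define

$$W(\alpha)=\max_{\eta\in U}\big[Q(\alpha+\eta)-\tfrac14|\eta|^2\big].$$

The maximizer $\eta^*$ is linear in $\alpha$, so $W$ is homogeneous of degree two. By (11), $|\eta^*|\le|\alpha|$ and

$$W(\alpha)-|\eta-\eta^*|^2\le Q(\alpha+\eta)-\tfrac14|\eta|^2\le W(\alpha)-\tfrac15|\eta-\eta^*|^2. \tag{13}$$

Let $\mathcal S$ be the set of vectors in $R^{2n}$ with at most $\Phi^5$ nonzero components, each of which is one of the at most eight values that a component of $\sigma_j$ can take. The next lemma shows that no such vector raises the likelihood appreciably.

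**Lemma 4.1.** Except with $P_0$-probability $\exp(-\Phi^5)$, either the transcript is not moderate or $W(\Pi_Uv)\le1$ for all $v\in\mathcal S$.

**Proof.** Fix $v\in\mathcal S$ and let $\omega=\Phi^3v+\sqrt2\,g$, with $g$ standard normal. Put

$$L_v=E_g[\ell_{H(\omega)};\ \omega\text{ regular}].$$

By (4), $E_0L_v\le2e^D$. The set $\mathcal S$ has at most $(17n)^{\Phi^5}$ elements. By Markov's inequality, except with probability $\exp(-\Phi^5)$, we have $\log L_v\le K^c\Phi^5$ for all $v\in\mathcal S$.

Fix a moderate transcript, and let $\eta^*$ correspond to $\alpha=\Pi_Uv$. Restrict $\eta=\sqrt2\,\Pi_Ug$ to the unit ball about $\Phi^3\eta^*$. On this ball, $|\Phi^3v|^2$, $|\eta|^2$, and $|\Pi_U\omega|^2$ are at most $\Phi^{12}\le n^{1/4}$. By Chebyshev's inequality, $\omega$ is then regular with conditional probability at least $1/2$. The density of $\eta$ is $(4\pi)^{-k/2}e^{-|\eta|^2/4}$. Hence, (12) and (13) give

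$$\log L_v\ge W(\Phi^3\alpha)-K^c=\Phi^6W(\alpha)-K^c .$$

The two bounds on $\log L_v$ imply that $W(\alpha)\le1$. □

We also need the Gaussian approximation theorem of Zaitsev (Ref. 23), in its coupling form. *A sum of independent centered random vectors in $R^d$, each of norm at most $\delta$, can be coupled with a centered Gaussian vector of the same covariance so that the two differ by more than 1 with probability at most*

$$cd^3\exp\big(-1/(cd^3\delta)\big). \tag{14}$$

**Proof of Theorem 4.1.** We discard, once and for all, the event that the family is not regular or $\|G\|>3\sqrt n$. Inequality (10) is trivial for $t=0$. We show that the probability that it holds after round $t$ and fails after round $t+1$ is at most $6/n$. Summing over $t$ then proves the theorem.

Put $l=3t+1$ and $\Psi=\Phi^{3/2}$; we may assume that $l+3\le K$. Let $\mathcal F_l$ consist of $\chi_1,\dots,\chi_l$ together with $\chi_j'$ and $g_j$ for $j<l$. These variables determine $\omega_1,\dots,\omega_{l-1}$ and the part $v_l$ of $\omega_l$. Throughout the proof, $U$ refers to the transcript after round $t+1$ and to $B^\circ=\sum_{j\le l}H(\omega_j)$.

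*Step 1. The sparse and Gaussian parts have nearly the same projection.* We claim that, except with probability $2/n$, (10) implies

$$\sum_{j>l}|\Pi_U(\sigma_j-g_j)|^2\le\Psi/10. \tag{15}$$

Condition on $\mathcal F_l$. Apply Section 3 to the first $t$ rounds, with fixed matrix $\sum_{j<l}H(\omega_j)$ and with $H=\sum_{j\ge l}H(\omega_j)$. The matrix $B'=B-H^\perp$ determines these rounds and the next system. Unless that system is singular for every matrix consistent with the transcript, $M(B)$ and $M(B')$ are almost surely nonsingular, and the next answer satisfies

$$z=M(B')^{-1}\big(\varphi-M'(H^\perp)z\big).$$

Each nonzero block of $M'(H^\perp)z$ is a combination of the vectors $(I-\Pi_Y)h_j$ or of the vectors $(I-\Pi_X)w_j$. Thus, $z$ lies in the span of at most $2K^2+1$ vectors, each an affine function of $(\omega_j)_{j\ge l}$ with coefficients determined by $B'$. The space $U$ is spanned by blocks of the old and new answers, modified by combinations of the $w_j$ or $h_j$.

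Let $\xi$ consist of the components of $(\omega_j)_{j\ge l}$, conditionally centered and normalized. It follows that

$$U\subset\mathcal W=\operatorname{span}\{S_i\xi\}$$

for at most $K^c$ matrices $S_i$ determined by $B'$ and $\mathcal F_l$. Here, a constant vector is included in the span by multiplying it by a component of $\xi$, which is almost surely nonzero.

For $j>l$, the vector $\sigma_j-g_j$ is centered and uncorrelated with $\xi$. This is because $\sigma_j$ and $g_j$ have the same variance, and each $u_i$ is uncorrelated with $v_i$. Variables in different coordinates are independent. If $B'$ is drawn from $P_0$, independently of $\xi$, Lemma 3.3 therefore gives

$$\sum_{j>l}|\Pi_{\mathcal W}(\sigma_j-g_j)|^2\le K^c\Phi\le\Psi/10$$

except with probability $e^{-4\Phi}$.

We transfer this estimate to the true law of $B'$. Regularity and (10) imply that $|H^\parallel|^2\le\Phi$, and hence that $\ell_H^2\le e^\Phi\ell_{2H}$. Apply (5) for each value of $\xi$, average, and use the Schwarz inequality and (4). The probability that (10) holds and (15) fails is at most

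$$1/n+e^D(2e^{D+\Phi})^{1/2}e^{-2\Phi}\le2/n .$$

*Step 2. A crude bound.* From now on, Section 3 is applied to $t+1$ rounds, with fixed matrix $B^\circ$ and with $H=\sum_{j>l}H(\omega_j)$. The true transcript is moderate. Put $\zeta_j=\Pi_U\omega_j$ and $\Gamma=\sum_{j>l}|\Pi_Ug_j|^2$. If (15) holds, then

$$\sum_{j>l}|\zeta_j|^2\le\Psi/5+8\Gamma .$$

If also $\Gamma>\Psi/10$, the right side is at most $10\Gamma$, and (11) gives $\ell_H\le e^{\Gamma/5}$.

Condition on all the $\chi_j$ and $\chi_j'$, and on $g_1,\dots,g_l$. Under $P_0$, the space $U$ is independent of the remaining $g_j$. Given $U$, the variable $\Gamma$ is then chi-squared with at most $Kk\le4K^3$ degrees of freedom, so $Ee^{\Gamma/4}\le2^{2K^3}$. By (5), the probability that (15) holds and $\Gamma>\Psi/10$ is at most

$$1/n+e^D\,2^{2K^3}e^{-\Psi/200}\le2/n .$$

Outside the exceptional events found so far, we therefore have

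$$\sum_{j>l}|\zeta_j|^2\le\Psi. \tag{16}$$

*Step 3. Recovery of the bound $\Phi$.* Since $U\supset X\times Y$, it remains to show that (16) and

$$\sum_{j\ge l+3}|\zeta_j|^2>\Phi \tag{17}$$

hold together with probability at most $2/n$.

Condition on $\mathcal F_{l+1}$, which fixes $B^\circ$. Let $E_\omega$ denote integration over the remaining chain variables with the transcript held fixed. For a moderate transcript, put

$$\Lambda=E_\omega\Big[\exp\sum_{j>l}Q(\zeta_j);\ \text{(16) and (17) hold}\Big],$$

and otherwise put $\Lambda=0$. By (5) and (12), the probability in question is at most

$$1/n+e^{D+1}E\Lambda, \tag{18}$$

where $E$ averages over $\mathcal F_{l+1}$ and over a transcript drawn from $P_0$. We always have $\Lambda\le e^{\Psi/40}$. Hence, the transcripts excluded by Lemma 4.1 contribute at most $e^{-\Psi}$ to $E\Lambda$. Fix any other moderate transcript.

Let $I$ be the set of indices $i$ for which column $i$ of $\Pi_U$ has norm greater than $\Phi^{-2}$. It has at most $k\Phi^4\le\Phi^5$ elements. Write

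$$\zeta_j=\alpha_j+\beta_j+\Pi_Ug_j,$$

where $\beta_j$ is the projection of the conditionally centered components of $\sigma_j$ outside $I$, and $\alpha_j$ is the projection of the rest of $\sigma_j$. The families $\alpha$, $\beta$, and $g$ are independent. For $j\ge l+2$, the vector $\sigma_j$ is already centered, so $\alpha_j\in\Pi_U\mathcal S$ and $W(\alpha_j)\le1$.

The stacked vector $\beta=(\beta_j)_{j>l}$ has dimension at most $Kk$. It is a sum, over the coordinates outside $I$, of independent centered vectors of norm at most $K^c\Phi^{-2}$. By (14), it can be coupled with a Gaussian vector $\tilde\beta$ of the same covariance, independently of $\alpha$ and $g$, so that

$$P(|\beta-\tilde\beta|>1)\le e^{-2\Psi}.$$

The $\beta_j$ are uncorrelated, so the $\tilde\beta_j$ are independent. Put $\tilde\zeta_j=\alpha_j+\tilde\beta_j+\Pi_Ug_j$. Given $\alpha$, these are independent Gaussian vectors on $U$, with means $\alpha_j$ and with covariances between the identity and twice the identity. The density of $\eta=\tilde\zeta_j-\alpha_j$ is thus at most $(2\pi)^{-k/2}e^{-|\eta|^2/4}$. For $j\ge l+2$ and $0\le\vartheta\le1/20$, (13) and the inequality $|\alpha_j+\eta|^2\le8|\alpha_j|^2+2|\eta-\eta^*|^2$ give

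$$E_\omega\big[\exp\big(Q(\tilde\zeta_j)+\vartheta|\tilde\zeta_j|^2\big)\,\big|\,\alpha\big]\le5^{k/2}\exp\big(1+8\vartheta|\alpha_j|^2\big). \tag{19}$$

For these $j$, each coordinate of $\alpha_j$ in an orthonormal basis of $U$ has subgaussian norm at most $c/\sqrt p$, by Hoeffding's inequality. Jensen's inequality then supplies a value $\vartheta=K^{-c}$ for which

$$E_\omega\exp\Big(8\vartheta\sum_{j\ge l+3}|\alpha_j|^2\Big)\le2. \tag{20}$$

Moreover, $(\alpha_j)_{j\ge l+3}$ is independent of $\alpha_{l+1}$, whose random part involves only $\chi_{l+2}$ and $\chi'_{l+1}$.

Suppose that $|\beta-\tilde\beta|\le1$ and that (16) and (17) hold. Replacing $\zeta$ by $\tilde\zeta$ changes $\sum Q(\zeta_j)$ by at most $\sqrt\Psi$, and leaves the sum in (17) greater than $\Phi/2$. Use (19) with $\vartheta=0$ for $j=l+2$, and use (19) and (20) for $j\ge l+3$. We obtain

$$\Lambda\le e^{-\Psi}+\exp\big(\sqrt\Psi+K^c-\vartheta\Phi/2\big)\,\Lambda', \tag{21}$$

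where

$$\Lambda'=E_\omega\big[\exp Q(\tilde\zeta_{l+1});\ |\tilde\zeta_{l+1}|\le\sqrt\Psi+1\big].$$

To estimate $\Lambda'$, use the coupling in the opposite direction and apply (12) to the single vector $\omega_{l+1}$. This gives

$$\Lambda'\le e^{\Psi/10}\big(e^{-2\Psi}+P_\omega(\omega_{l+1}\text{ not regular})\big)+e^{\sqrt\Psi+1}E_\omega\big[\ell_{H(\omega_{l+1})};\ \omega_{l+1}\text{ regular}\big].$$

By (4) and the bound $\exp(-n^{1/4})$ on the probability of irregularity, the right side has average at most $\exp(\sqrt\Psi+K^c)$. Since $\sqrt\Psi=\Phi^{3/4}$, (21) yields

$$E\Lambda\le2e^{-\Psi}+\exp\big(2\Phi^{3/4}+K^c-K^{-c}\Phi\big).$$

Thus, (18) is at most $2/n$, and the induction is complete. □

## 5. Lower Bounds

We now build problems whose solutions depend on distant links of the chain. Given $n$, take $K=\lfloor n^{1/(50a_2)}\rfloor$. A bar denotes division by $\sqrt n$, so that

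$$\bar B=\bar G+\gamma\sum_j\bar h_j\bar w_j^T .$$

Let $\mathbf 1$ be the vector of ones. Let $d_j$ and $d_j^+$ be the indicator vectors of $\{\chi_j=-1\}$ and $\{\chi_j=1\}$, divided by $\sqrt{pn/2}$. Let $t_j$ be the indicator vector of $\{\chi_j'\ne0\}$, divided by $\sqrt{pn}$.

In this section, $c$ does not depend on $a_1$ or $a_2$. The symbol $\approx$ means equality up to an error of norm at most $K^c\sqrt p$. We fix $a_1$ so large that all such errors are at most $K^{-3}$. From the definitions,

$$\bar w_j\approx t_j+\bar g_j',\qquad\bar h_j\approx\tfrac12\big(d_j+d_j^+-d_{j+1}+d_{j+1}^+\big)+\bar g_j'', \tag{22}$$

and the components of both errors are at most $2\sqrt{p/n}$.

By Bernstein's inequality and the Gaussian tail bound, the following statements hold together with probability at least $1-1/K$.

(i) The family $\omega_j$ is regular, $\|\bar G\|\le3$, and $\|\bar B\|\le4$.

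(ii) The inner products among $\bar{\mathbf 1}$, $d_j$, $t_j$, $\bar h_j$, $\bar w_j$, $\bar g_j'$ are within $p$ of their expectations. In particular,

$$\bar h_i^Td_j\approx\tfrac12(\delta_{ij}-\delta_{i+1,j}),\qquad\bar w_i^Tt_j\approx\bar w_i^T\bar g_j'\approx t_i^Tt_j\approx d_i^Td_j\approx\delta_{ij}. \tag{23}$$

(iii) Each $\chi_j$ and $\chi_j'$ has at most $2pn$ nonzero components. At most $K^2p^2n$ coordinates lie in the supports of two different $\chi_j$, and none lies in more than $\sqrt K$ of them.

(iv) The conditionally Gaussian vectors and scalars used below have all their components bounded by $\sqrt{c\log n}$ standard deviations.

**Proof of Theorem 2.1.** Choose $C_0$ so that $K\ge rs/\epsilon$. Put

$$\rho=2r/25,\qquad\beta=1+1/(1+\rho),\qquad\kappa=K^3/\sqrt n,\qquad b_0=\tfrac12\gamma\beta d_1,$$

and take

$$a=\rho\kappa\mathbf 1,\qquad A=-\frac15\begin{bmatrix}\bar B\\I\end{bmatrix},\qquad b=\frac15\begin{bmatrix}\kappa\mathbf 1-b_0\\-\kappa\mathbf 1\end{bmatrix}.$$

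By (i), $\|A\|^2\le17/25$. The known data depend only on $\chi_1$, and a round for $A$ is a round of the same width for $B$. The gradient of $F$ is

$$\nabla F(x)=x+\rho\min(x,\kappa\mathbf 1)-\bar B^Ty(x),\qquad y(x)=\rho\,(b_0-\kappa\mathbf 1-\bar Bx)_+ . \tag{24}$$

We exhibit a point where it nearly vanishes. Define $q\in(0,1)$ by

$$\frac{(1-q)^2}{q}=\frac4{\gamma^2\beta}\Big(\frac1\rho+\frac1{1+\rho}\Big).$$

For $r\ge r_0$, this gives

$$1000/\sqrt r\le\log(1/q)\le2000/\sqrt r. \tag{25}$$

In particular, $q^K\le\exp(-\sqrt K)\approx0$. The sequences $\xi_j=q^j$ and $\eta_j=2q^j/(\gamma(1-q))$ satisfy $\eta_j\le c\sqrt r\,\xi_j$ and

$$\xi_j=\frac\gamma2(\eta_j-\eta_{j+1}),\qquad\frac{\eta_j}\rho+\frac{\eta_j}{1+\rho}=\frac{\gamma\beta}2(\xi_{j-1}-\xi_j). \tag{26}$$

With sums running from 1 to $K$, set

$$y=\sum\eta_jd_j,\qquad x'=\frac{\bar G^Ty+\sum\xi_j\bar g_j'}{1+\rho},\qquad\tilde x=\sum\xi_jt_j+x' .$$

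Since $|y|\le cK^{3/2}$, statement (iv) bounds the components of $x'$ by $\kappa$.

By (22), (23), and (26),

$$\bar B^Ty\approx\bar G^Ty+\sum\xi_j(t_j+\bar g_j')=\tilde x+\rho x' .$$

The vector $\min(\tilde x,\kappa\mathbf 1)$ equals $x'$ off the supports of the $t_j$. On these supports, which contain at most $2Kpn$ coordinates, it differs from $x'$ by at most $2\kappa$. Therefore,

$$\tilde x+\rho\min(\tilde x,\kappa\mathbf 1)\approx\bar B^Ty. \tag{27}$$

Next, we evaluate $y(\tilde x)$. Given the chain, $\bar w_j^T\bar G^Ty$ is a centered Gaussian variable with variance at most $K^c/n$. Hence, (23) gives

$$\bar w_j^T\tilde x\approx\beta\xi_j. \tag{28}$$

Given the chain and $\bar G^Ty$, the vector $\bar G\bar G^Ty$ is Gaussian. Its mean is $y\,|\bar G^Ty|^2/|y|^2$, and its components have variance at most $|\bar G^Ty|^2/n$. By Chebyshev's inequality, $|\bar G^Ty|^2/|y|^2\approx1$ except with probability $1/K$. The other terms of $\tilde x$ are independent of $G$. Using (iv), (22), (26), and (28), we find that

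$$b_0-\bar B\tilde x\approx\sum\Big[\frac{\gamma\beta}2(\xi_{j-1}-\xi_j)-\frac{\eta_j}{1+\rho}\Big]d_j-y^++y'=\frac y\rho-y^++y'.$$

Here, $y^+$ is a nonnegative combination of the $d_j^+$, and $y'$ collects the centered Gaussian terms, so its components are bounded by $\kappa$.

Consider $\rho(y/\rho-y^++y'-\kappa\mathbf 1)_+$. This vector lies between $0$ and $y$, and it differs from $y$ by at most $2\rho\kappa$ in each coordinate where $y^+$ vanishes. The support of $y$ has at most $2Kpn$ coordinates. By (iii), it meets the support of $y^+$ in at most $K^2p^2n$ coordinates, and the components of $y$ are at most $K^c/\sqrt{pn}$. It follows that $y(\tilde x)\approx y$. Together with (24) and (27), this gives $\nabla F(\tilde x)\approx0$. By strong convexity,

$$x_r\approx\tilde x. \tag{29}$$

Let $|\xi|^2=\sum\xi_j^2$. For $r\ge r_0$, we have $|\xi|\ge1$ and $|x'|\le c|\xi|/\sqrt r\le|\xi|/10$. Thus, $|x_r|\le1.2|\xi|$.

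Suppose that the algorithm stops after $T\le\sqrt r\log(1/\epsilon)/24000$ rounds. Add one round that computes $B\hat x$, so that $\hat x\in X$. Note that $T+1\le K$. Define the seminorm

$$\phi(x)=\Big(\sum_{j>3T+3}(\bar w_j^Tx)^2\Big)^{1/2}.$$

Regularity gives $\phi(x)\le1.5|x|$. By (28) and (29), $\phi(x_r)\ge q^{3T+3}|\xi|-K^{-2}$. By Theorem 4.1, $\phi(\hat x)\le\sqrt{\Phi/n}\,|\hat x|$ except with probability $1/K$. If (2) holds as well, then

$$q^{3T+3}|\xi|\le1.8\,\epsilon|\xi|+2K^{-2}\le2\epsilon|\xi| .$$

By (25) and the assumption $\epsilon\le1/4$, this forces $T+1\ge\sqrt r\log(1/\epsilon)/12000$, which contradicts the choice of $T$ when $r_0$ is large.

Hence, (2) holds with probability at most $3/K$. Finally, condition the distribution on $\|A\|\le1$, an event of probability at least $1-1/K$. The success probability is still at most $1/100$. □

**Remark 5.1.** The lower bound is not caused by infeasibility or by dependent constraint gradients. Replace $A$ by $[A,\ I/n]$ and extend $a$ by zeros, which adds $m$ unknowns. The new matrix has full row rank and norm at most one, and its rounds are still rounds for $B$. The gradient at $(\tilde x,0)$ is still $\approx0$, so the proof applies unchanged.

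**Proof of Theorem 2.2.** Put $\kappa'=1/\sqrt{Kpn}$, and consider the $3n+1$ inequalities

$$0\le x\le\frac K{\sqrt{pn}}\mathbf 1,\qquad\mathbf 1^Tx\le2K\sqrt{pn},\qquad\bar Bx\ge\frac\gamma2d_1-\kappa'\mathbf 1. \tag{30}$$

We first check feasibility. Let $x^*=\sum(1-j/K)t_j$. This point satisfies the first two sets of inequalities. By (ii), (iv), and the componentwise form of (22),

$$\bar Bx^*-\frac\gamma2d_1=-\frac\gamma{2K}\sum d_j+y^++y',$$

where $y^+\ge0$ and the components of $y'$ are at most $K^c/\sqrt n\le\kappa'/2$ in absolute value. By (iii), the components of the first term on the right are at least $-\gamma\kappa'$. Thus, $x^*$ is feasible.

Now let $x$ be any solution of (30). Then $|x|^2\le2K^2$. Put $\xi_0=1$ and $\xi_j=\bar w_j^Tx$ for $j\ge1$. The components of $\bar G^Td_j$ are at most $K/\sqrt n$ in absolute value, so $|d_j^T\bar Gx|\le2K^2\sqrt p$. Also, $\kappa'\mathbf 1^Td_j\le K^{-1/2}$. Multiplying the last inequality in (30) by $d_j^T$ and using (23), we get

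$$\tfrac12\gamma(\xi_j-\xi_{j-1})\ge-2K^{-1/2}.$$

Hence, $\bar w_j^Tx\ge1/2$ for $1\le j\le\sqrt K/1600$.

Suppose that a feasible $\hat x$ is produced in $T$ rounds of width at most $K$, where $3T+4\le\sqrt K/1600$. After one more round, Theorem 4.1 gives

$$|\bar w_{3T+4}^T\hat x|\le2K\sqrt{\Phi/n}<1/2$$

except with probability $1/K$. This is a contradiction, so the algorithm succeeds with probability at most $2/K$. Conditioning on the feasibility of (30) and taking $c_1=1/(200a_2)$ completes the proof. □

**Remark 5.2.** Theorem 2.1 is sharp in $r$ and $\epsilon$, but the dimension it requires is a high power of $rs/\epsilon$. Correspondingly, the exponent in Theorem 2.2 is small. We have not determined the optimal dependence on $m$ for randomized algorithms. Neither theorem restricts a method that reads all the entries of $A$.
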